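\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\e}{\varepsilon}
\newcommand{\rr}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\dist}{\operatorname{dist}}
\def\para#1{\vskip .4\baselineskip\noindent{\bf #1}}
\def\qed{\strut\hfill $\Box$}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exm}[thm]{Example}

\begin{document}
\title{Particle Swarms with Small Steps and Noisy Attractors:
A Sharp Step-Size Condition and a Gradient Flow Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yuan and Yin recast particle swarm optimization (PSO) as a stochastic
approximation algorithm and asked when its equilibrium is an optimum. We answer
this question, in the sense of local optimality, for PSO with a fixed inertia
weight and exact personal and global bests. The acceleration terms carry a step
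size $\e_n$, and the attractors are perturbed by bounded, centered, isotropic
i.i.d.\ noise. Dimension and swarm size are arbitrary, and nothing is assumed
about the behavior of the best positions. For decreasing, regularly varying
steps, the global best converges almost surely to a local minimizer of every
coercive $C^2$ cost with nondegenerate critical points if and only if
$\sum_n\e_n^{3/2}=\infty$. Thus the classical choice $\e_n=1/n$ can fail. For a
constant step $\e\to0$, the global best follows the normalized gradient flow on
the time scale $\e^{-3/2}$ until it reaches a critical point, provided that the
particles start at a common point, or that the cost has convex sublevel sets and
one critical point. The speed depends neither on the cost nor on the dimension,
and grows like $\sqrt{\log N}$ for $N$ particles. For costs of the latter kind
with a nondegenerate minimizer, we also obtain a diffusion limit for the errors
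of the particles.
\end{abstract}

\section{Introduction}

Particle swarm optimization \cite{KE} is among the most widely used methods for
minimizing a function whose derivatives are unavailable. Each particle remembers
the best point it has visited and is told the best point that any particle has
visited. It is then accelerated toward both. The cost enters only through the
comparisons that update these two memories.

Let $F:\rr^D\to\rr$ be the cost, and let $X_n^i$ and $v_n^i$ be the position and
velocity of particle $i$. With the inertia weight $w$ of \cite{SE}, the method is
\begin{equation}\label{pso}
v_{n+1}^i=wv_n^i+c_1r_{1,n}^i\circ(P_n^i-X_n^i)+c_2r_{2,n}^i\circ(G_n-X_n^i),
\qquad X_{n+1}^i=X_n^i+v_{n+1}^i .
\end{equation}
Here $P_n^i$ is the personal best, $G_n$ is the global best, the vectors
$r_{1,n}^i,r_{2,n}^i$ are uniform on $[0,1]^D$, and $\circ$ is the componentwise
product.

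The attractors depend discontinuously on the whole past, and much of the theory
avoids this difficulty. They are held fixed in \cite{CK,Poli}, and their
convergence is a hypothesis in \cite{CE,BMW}. The mean-field analyses
\cite{HQR,BHK,HKT} replace the global best by a weighted average. When the true
memory is kept, a swarm can stop at a point that is not locally optimal
\cite{LW}. Schmitt and Wanka \cite{SW} proved local optimality in one dimension
for suitable parameters, and in higher dimensions after adding forced random
steps. Convergence results for other modified schemes are given in
\cite{CL,TCLW}.

Yuan and Yin \cite{YY} introduced a small step size and noisy attractors, and
derived an ordinary differential equation (ODE) and a diffusion approximation.
They model the attractors as continuous functions of the current state and a
noise. Their ODE therefore does not reveal how the swarm is guided by $F$. They
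left open when its equilibrium is an optimum, and whether $G_n$ approaches one.
The closest later work is that of Bianchi, Dragomir, and Yesbay \cite{BDY}, who
keep the exact memory of a swarm without inertia and obtain a stochastic
differential equation in the small-step limit. Their theorems concern this
passage to the limit, not the long-run behavior.

In this paper, we keep the exact memory and study the long run. We multiply the
acceleration terms in \eqref{pso} by $\e_n$ and add bounded, centered, isotropic
i.i.d.\ noise to the attractors. The cost is $C^2$ and coercive. Any
$w\in[0,1)$, $c_1\ge0$, $c_2>0$, dimension $D$, and swarm size $N$ are allowed.
There are three main results.
\begin{enumerate}
\item For decreasing, regularly varying steps, $\sum\e_n^{3/2}=\infty$ is
necessary and sufficient for $G_n$ to converge almost surely to a local
minimizer of every cost with nondegenerate critical points
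(Theorem~\ref{t:conv}).
\item For a small constant step, $G_n$ follows the flow of
$-\nabla F/|\nabla F|$ on the time scale $\e^{-3/2}$, until it reaches a
critical point (Theorem~\ref{t:ode}). This requires a common starting point, or
a cost with convex sublevel sets and one critical point. The speed is
independent of $F$ and $D$, and we find its exact asymptotics as $N\to\infty$
(Theorem~\ref{t:speed}).
\item For the steps in 1), and a cost with convex sublevel sets and a single,
nondegenerate critical point, the errors of the particles divided by
$\sqrt{\e_n}$ have a Gaussian limit (Theorem~\ref{t:clt}). Among power steps
that guarantee convergence, the best order of these errors is $n^{-1/3}$.
\end{enumerate}

The exponent $3/2$ has a simple explanation. The leading particle fluctuates
around $G_n$ at a distance of order $\sqrt\e$, and it relaxes in about $1/\e$
iterations. Downhill fluctuations are recorded, while uphill ones are forgotten.
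The swarm thus advances by about $\sqrt\e$ every $1/\e$ iterations. This motion
is too slow to appear in an ODE limit on the usual time scale $1/\e$.

The mechanism is a Brownian ratchet \cite{POO}. Gradient-like motion under
selection is known for evolution strategies and related methods
\cite{Beyer,WSPT}, and square-root-of-logarithm gains from population size also
occur in \cite{Beyer}. Those methods resample around a current point, whereas
the particles here move slowly and carry separate memories. We borrow two ideas
in the proof of Theorem~\ref{t:ode}: contraction by asynchronous averaging
\cite{BT}, and the description of gradient flows as curves of maximal slope
\cite{AGS}. The exclusion of saddle points parallels the classical result
\cite{Pem}, although the proof is different.

Section~\ref{s:form} specifies the algorithm. Section~\ref{s:conv} proves the
step-size condition and the ODE limit, and Section~\ref{s:rate} treats rates.
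Examples and remarks follow in Sections~\ref{s:ex} and~\ref{s:rem}.

\section{Formulation}\label{s:form}

We write $|\cdot|$ for the Euclidean norm and $B(x,\rho)$ for an open ball. The
letters $K$ and $c$ denote positive nonrandom constants that may change from line
to line. They never depend on the time index or on a constant step size.

Fix $w\in[0,1)$, $c_1\ge0$, and $c_2>0$. The particles $i=1,\dots,N$ start at
given points of $\rr^D$, with $v_0^i=0$ and $P_0^i=X_0^i$. They move by
\begin{equation}\label{alg}
\begin{aligned}
v_{n+1}^i&=wv_n^i+\e_n\big[c_1r_{1,n}^i\circ(P_n^i+\eta_n^i-X_n^i)
 +c_2r_{2,n}^i\circ(G_n+\eta_n^i-X_n^i)\big],\\
X_{n+1}^i&=X_n^i+v_{n+1}^i .
\end{aligned}
\end{equation}
If $F(X_{n+1}^i)<F(P_n^i)$, then $P_{n+1}^i=X_{n+1}^i$, and we say that $P^i$ is
\emph{renewed} at time $n+1$. Otherwise $P_{n+1}^i=P_n^i$. The global best is
$G_n=P_n^{j_n}$, where the \emph{leader} $j_n$ minimizes $F(P_n^i)$ over $i$. The
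leader is kept unless this minimum strictly decreases. When it does decrease, we
say that $G$ is renewed, and we take the smallest minimizing index. At such a
time, $G_n=X_n^{j_n}$.

Each result will use some of the following conditions.
\begin{itemize}
\item[(A1)] $F\in C^2(\rr^D)$, and $F(x)\to\infty$ as $|x|\to\infty$.
\item[(A2)] All the vectors $r_{1,n}^i,r_{2,n}^i,\eta_n^i$ are independent. The
first two are uniform on $[0,1]^D$. The $\eta_n^i$ are identically distributed
and bounded, with mean $0$ and covariance $\sigma^2I$, $\sigma>0$.
\item[(A3)] The steps $\e_n>0$ are nonincreasing, and for some $\gamma\in(0,1]$
we have $\e_{\lfloor\lambda n\rfloor}/\e_n\to\lambda^{-\gamma}$ for every
$\lambda>0$.
\item[(A4)] The Hessian of $F$ is invertible at every critical point.
\item[(A5)] The sublevel sets of $F$ are convex, and $F$ has exactly one critical
point $x^*$.
\end{itemize}
Conditions (A1) and (A2) are in force throughout. The steps either satisfy (A3)
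or equal a small constant $\e$.

\begin{rem}\label{r:yy}{\rm
Recursion \eqref{alg} is the general form of \cite{YY} with $\chi=1$,
$\e\kappa_1=w-1$, and $\e\kappa_2=w$. Additive noise in the attractors is the
model used in their experiments, where it is Gaussian. We hold $w$ fixed as the
step decreases, whereas they hold $\kappa_1$ and $\kappa_2$ fixed. The two
scalings give the same position recursion when $w=\kappa_2=0$.}
\end{rem}

To put \eqref{alg} in stochastic approximation form, set
\[
b=\frac{c_1+c_2}{2(1-w)},\quad \theta=\frac{c_1}{c_1+c_2},\quad \mu=1-\theta,
\quad a_n=b\e_n,\quad h_n=\sqrt{a_n},\quad
s^2=\sigma^2\Big(1+\frac{\theta^2+\mu^2}{3}\Big).
\]
Let $A_n^i=\theta P_n^i+\mu G_n$ and $Y_n^i=X_n^i+\frac{w}{1-w}v_n^i$. Omitting
the index $i$, we have
\begin{equation}\label{sa}
v_{n+1}=wv_n+(1-w)a_n(A_n-X_n+\xi_n),\qquad Y_{n+1}=Y_n+a_n(A_n-X_n+\xi_n),
\end{equation}
where $\xi_n=\zeta_n+\xi_n'$ and
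\[
\zeta_n=2(\theta r_{1,n}+\mu r_{2,n})\circ\eta_n,\qquad
\xi_n'=\theta(2r_{1,n}-1)\circ(P_n-X_n)+\mu(2r_{2,n}-1)\circ(G_n-X_n).
\]
Let $\F_n$ be generated by the random vectors with time index less than $n$, and
let $\E_n$ and $\PP_n$ denote conditioning on $\F_n$. The $\zeta_n^i$ are i.i.d.\
with mean $0$ and covariance $s^2I$. Given $\F_n$, the vector $\xi_n'$ is centered
and uncorrelated with $\zeta_n$. Hence
\begin{equation}\label{var}
\E_n\xi_n=0,\qquad \E_n(e\cdot\xi_n)^2\ge s^2
\quad\text{for each $\F_n$-measurable unit vector }e .
\end{equation}

\begin{lem}\label{l:bd}
There is a nonrandom closed ball $\mathcal K$ containing all $X_n^i$, all
$Y_n^i$, and the set $\{F\le\max_iF(X_0^i)\}$. Moreover, $|v_n^i|\le Ka_n$.
\end{lem}

\para{Proof.} By (A1) and (A2), the perturbed attractors lie in a fixed cube.
Consider one coordinate of one particle. The bracket in \eqref{alg} equals
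$C_n(\tilde A_n-X_n)$, where $0\le C_n\le c_1+c_2$ and $\tilde A_n$ is a convex
combination of the perturbed attractors. With
$Z_n=X_n+\sqrt w\,v_n/(1-\sqrt w)$,
\begin{align*}
X_{n+1}&=X_n+\sqrt w(1-\sqrt w)(Z_n-X_n)+\e_nC_n(\tilde A_n-X_n),\\
Z_{n+1}&=X_n+\sqrt w(Z_n-X_n)+\e_nC_n(\tilde A_n-X_n)/(1-\sqrt w).
\end{align*}
Both are convex combinations of $X_n,Z_n,\tilde A_n$ once
$\e_n(c_1+c_2)\le(1-\sqrt w)^2$. The finitely many earlier iterates have
nonrandom bounds. Thus $X_n$ is bounded. Finally,
$|v_{n+1}|\le w|v_n|+Ka_n$ and $a_{n+1}/a_n\to1$ give the bound on $v_n$. \qed

\medskip
In particular, $\xi_n$ is bounded, and
\begin{equation}\label{sa2}
Y_{n+1}=(1-a_n)Y_n+a_nA_n+a_n\xi_n+O(a_n^2),\qquad |Y_n-X_n|\le Ka_n,
\end{equation}
with an $\F_n$-measurable remainder. Let $L\ge2\max_{\mathcal K}|\nabla F|$ be a
Lipschitz constant of $\nabla F$ on the $1$-neighborhood of $\mathcal K$, and put
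$e(x)=\nabla F(x)/|\nabla F(x)|$. The inequality
$F(x+d)\le F(x)+\nabla F(x)\cdot d+L|d|^2/2$ shows that
\begin{equation}\label{ball}
F<F(x)\ \text{ on }\ B(x-\rho e(x),\rho)
\qquad\text{if }x\in\mathcal K\text{ and }0<\rho\le|\nabla F(x)|/L .
\end{equation}

We also need a pathwise comparison with a noiseless swarm. By \eqref{sa},
\begin{equation}\label{M}
X_n^i=X_m^i+\sum_{k=m}^{n-1}a_k(A_k^i-X_k^i)+M^i_{m,n},\qquad
M^i_{m,n}=\sum_{k=m}^{n-1}a_k\xi_k^i-\frac{w}{1-w}(v_n^i-v_m^i).
\end{equation}
Put $M^*_{m,n}=\max_i\max_{m\le k\le n}|M^i_{m,k}|$. The \emph{shadow swarm}
$(\hat X,\hat P,\hat G)$ agrees with $(X,P,G)$ at time $m$ and moves by
$\hat X_{k+1}^i=(1-a_k)\hat X_k^i+a_k(\theta\hat P_k^i+\mu\hat G_k)$. It copies
$\hat X^i$ into $\hat P^i$ exactly when the true $P^i$ is renewed, and
$\hat G_k=\hat P_k^{j_k}$.

\begin{lem}\label{l:sh}
If $a_m\le1$, the shadow swarm stays in the convex hull of the points
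$X_m^i,P_m^i$. Up to time $n$, each of its points is within
$(1+2\sum_{k=m}^{n-1}a_k)M^*_{m,n}$ of the corresponding true point.
\end{lem}

\para{Proof.} The shadow recursion only averages and copies, which proves the
first claim. The difference $D_k^i=X_k^i-\hat X_k^i-M_{m,k}^i$ satisfies
$D^i_{k+1}=(1-a_k)D^i_k+a_k(A^i_k-\hat A^i_k-M^i_{m,k})$. Also,
$|A_k^i-\hat A_k^i|\le\max_{j}\max_{m\le l\le k}|D_l^j|+M^*_{m,n}$. Hence the
running maximum of the $|D^j_l|$ grows by at most $2a_kM^*_{m,n}$ at step $k$.
\qed

\section{Convergence}\label{s:conv}

We first determine where the global best goes when the steps decrease. We then
determine its path when the step is constant. Besides the results proved here,
we use only textbook facts: the inequalities of Azuma, Doob, and Lenglart,
L\'evy's conditional Borel--Cantelli lemma, It\^o's formula, and the theorems of
Lindeberg and Donsker.

\begin{thm}\label{t:conv}
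Assume {\rm(A1)--(A3)}.
\begin{itemize}
\item[(i)] If $\sum_n\e_n^{3/2}=\infty$, then $\liminf_n|\nabla F(G_n)|=0$ almost
surely. If {\rm(A4)} also holds, then almost surely $G_n$ converges to a local
minimizer $G_\infty$ of $F$, and $|G_n-G_\infty|=o(\sqrt{\e_n})$.
\item[(ii)] If $\sum_n\e_n^{3/2}<\infty$, then for each $p>0$ there is a radius
$\rho$, not depending on $F$, such that
$\PP(\sup_{n,i}|X_n^i|\le\rho)\ge1-p$. In particular, for $F(x)=|x-x^*|^2$ with
$|x^*|>\rho$, the global best stays away from $x^*$ with probability at least
$1-p$.
\end{itemize}
\end{thm}

The proof of (i) rests on two estimates. A renewal is followed by another within
$O(a_n^{-1/2})$ iterations on average, and each renewal yields an expected gain of
order $a_n|\nabla F|$. We begin with the waiting time.

\begin{lem}\label{l:wait}
Fix $\delta\in(0,1)$ and a time $m$. Let the index $i$, the number
$\rho\ge\delta h_m$, and the nonempty compact convex set $S$ be
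$\F_m$-measurable, with $S$ in the $1$-neighborhood of $\mathcal K$. Put
$y_k=\dist(Y_k^i,S)-\rho$. Let $\tau\ge m$ be a stopping time such that
\[
\dist(X_k^i,S)\ge\rho,\qquad \dist(A_k^i,S)\le\rho+h_k/\delta
\qquad(m\le k<\tau).
\]
If $h_m$ is small enough, then for $n\ge m$, with constants depending on $\delta$,
\begin{equation}\label{wait}
\E_m\sum_{k=m}^{\tau-1}a_kh_k\le K(y_m^++a_m),\qquad
\PP_m(\tau>n)\le\frac K{h_n}\exp\Big(-c\sum_{k=m}^{n-1}a_k\Big).
\end{equation}
\end{lem}

\para{Proof.} Let $m\le k<\tau$. Then $y_k\ge-Ka_k$, so
$d=\dist(Y_k,S)\ge\delta h_k/2$. Let $e$ be the unit vector from the nearest
point of $S$ toward $Y_k$. For every vector $u$,
\[
d+e\cdot u\le\dist(Y_k+u,S)\le d+e\cdot u+|u|^2/(2d).
\]
The left inequality gives $e\cdot(A_k-Y_k)\le h_k/\delta-y_k$. Write
$\Delta y=y_{k+1}-y_k$. By \eqref{var} and \eqref{sa2}, there is a constant $K_0$
such that, for small $h_m$,
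\[
|\Delta y|\le Ka_k,\qquad \E_k\Delta y\le a_k(K_0h_k-y_k),\qquad
\E_k(\Delta y)^2\ge s^2a_k^2/2 .
\]
Define
\[
\varphi(z)=z+\Gamma(1-e^{-\lambda z}),\qquad \psi_k(y)=h_k\varphi(y/h_k),\qquad
\lambda=8(K_0+2)/s^2 .
\]
Since $\varphi$ is concave and $\varphi(0)=0$, we have $\psi_{k+1}\le\psi_k$. Put
$z=y_k/h_k$, so that $z\ge-1$. In one step this ratio moves by $O(h_k)$, which
changes $\varphi''$ by a factor of at most $2$. Taylor's formula gives
\begin{align*}
\E_k\psi_{k+1}(y_{k+1})-\psi_k(y_k)
&\le a_kh_k\Big[(K_0-z)(1+\Gamma\lambda e^{-\lambda z})
 -\frac{s^2}8\Gamma\lambda^2e^{-\lambda z}\Big]\\
&\le a_kh_k\big[K_0-z-\Gamma\lambda e^{-\lambda z}\big].
\end{align*}
The last bracket is at most $-(1+z^+)/2$ for $z\ge2K_0+1$. For a large enough
constant $\Gamma$, the same holds on $[-1,2K_0+1]$. Thus
\begin{equation}\label{drift}
\E_k\psi_{k+1}(y_{k+1})\le\psi_k(y_k)-a_k(h_k+y_k^+)/2\qquad(m\le k<\tau).
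\end{equation}
If $\tau>m$, then $-Ka_k\le\psi_k(y_k)\le Ky_k^+$ for $m\le k\le\tau$. Summing
\eqref{drift} proves the first bound. Moreover, $U_k=\psi_k(y_k)+h_k$ lies
between $h_k/2$ and $K(h_k+y_k^+)$ at these times. Hence
$\E_kU_{k+1}\le(1-ca_k)U_k$ for $k<\tau$. As $U_m\le K$, the second bound
follows. \qed

\medskip
We treat two kinds of \emph{record} $R_n$ together, each with a \emph{slope}
$g_n$ and a \emph{holder}.
\begin{itemize}
\item $R_n=G_n$. The slope is $g_n=|\nabla F(G_n)|$, and the holder is $j_n$.
\item $R_n=P_n^i$, considered only under (A5). The slope is
$g_n=\min\{|\nabla F(x)|:F(x)=F(P_n^i)\}$, and the holder is $i$.
\end{itemize}
Slope and holder are constant between renewals. Let $m'$ be the first renewal
time of the record after time $m$.

\begin{lem}\label{l:rec}
Fix $\delta>0$, and let $h_m$ be small enough. On $\{g_m\ge\delta h_m\}$, the
following hold, with constants depending on $\delta$.
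\begin{itemize}
\item[(a)] $\E_m\sum_{k=m}^{m'-1}a_kh_k\le K$, and the second bound in
\eqref{wait} holds with $\tau=m'$.
\item[(b)] Suppose the record is renewed at time $m$. Then the event
$\Omega_m=\{F(R_{m+1})\le F(R_m)-ca_mg_m\}$ satisfies $\PP_m(\Omega_m)\ge c$, and
\begin{equation}\label{seg}
\E_m\sum_{k=m}^{m'-1}a_kh_k\le Ka_m\PP_m(\Omega_m).
\end{equation}
\end{itemize}
\end{lem}

\para{Proof.} Apply Lemma~\ref{l:wait} to the holder, with $\rho=\delta h_m/L$
and $\tau=m'$. For $R=G$, take $S=\{G_m-\rho e(G_m)\}$. Before $m'$, the holder
has $A_k=G_m$, and by \eqref{ball} it has not entered the open ball of radius
$\rho$ around $S$.

For $R=P^i$, let $Q=\{F\le F(P_m^i)\}$ and $S=\{z:B(z,\rho)\subset Q\}$. The set
$S$ is compact and convex. By \eqref{ball}, its closed $\rho$-neighborhood
contains $\partial Q$, and hence contains $Q$. Thus $\dist(A^i_k,S)\le\rho$ for
$k<m'$. A point at distance less than $\rho$ from $S$ is interior to $Q$. Its
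cost is less than $F(P_m^i)$, since $\nabla F\neq0$ on that level. So
$\dist(X^i_k,S)\ge\rho$ for $k<m'$.

In both cases $y_m\le|Y_m-R_m|$, which proves (a). At a renewal time $X_m=R_m$,
so the expectation in \eqref{seg} is at most $Ka_m$. It remains to bound
$\PP_m(\Omega_m)$ from below.

Since $F(X_m)<F(X_{m-1})=F(X_m-v_m)$, we have
$\nabla F(X_m)\cdot v_m\le Ka_m^2$. Also $\nabla F(X_m)\cdot(A_m-X_m)\le0$.
Indeed, $A_m=X_m$ for $R=G$, and $A_m$ lies in the convex set $Q$ for $R=P^i$.
By \eqref{sa},
\[
F(X_{m+1})\le F(X_m)+(1-w)a_m\nabla F(X_m)\cdot\xi_m+Ka_m^2 .
\]
The variable $e(X_m)\cdot\xi_m$ is bounded and satisfies \eqref{var}. It is
therefore below $-c$ with conditional probability at least $c$. Finally,
$a_m^2=o(a_mg_m)$. \qed

\medskip
If (A3) holds and $\sum\e_n^{3/2}=\infty$, then $\gamma\le2/3$. For large $n$ we
then have
\begin{equation}\label{reg}
na_n\ge n^{1/4},\qquad h_n\le2h_{4n}.
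\end{equation}

\begin{lem}\label{l:gap}
Assume {\rm(A3)} and $\sum\e_n^{3/2}=\infty$. For each record, $\liminf g_n=0$
almost surely. Under {\rm(A4)}, $F(R_n)$ almost surely decreases to a critical
value $\ell$, and $F(R_n)-\ell=o(a_n)$.
\end{lem}

\para{Proof.} Let $n$ be large, and let $\tau\ge n$ be a stopping time with
$g_k\ge\delta h_k$ on $[n,\tau)$. Summing \eqref{seg} over the renewal times $m$
gives
\begin{equation}\label{sum}
\E_n\sum_{n'\le k<\tau}a_kh_k\le
K\,\E_n\sum_{\text{renewals }m\in(n,\tau)}a_m1_{\Omega_m}.
\end{equation}
The times in $[n,n'\wedge\tau)$ are covered by Lemma~\ref{l:rec}(a).

First take $\tau=\inf\{k\ge n:g_k<\delta\}$. Each $\Omega_m$ lowers the cost of
the record by at least $c\delta a_m$, so the right side of \eqref{sum} is finite.
Since $\sum a_kh_k=\infty$, we get $\tau<\infty$ almost surely. Thus
$\liminf g_n=0$. By compactness, the limit of $F(R_n)$ is a critical value.

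Under (A4), $\mathcal K$ contains finitely many critical points. Fix one of their
values $\ell$. There is $\delta_0>0$ such that $|\nabla F|\ge c\sqrt{F-\ell}$ on
$\mathcal K\cap\{\ell\le F\le\ell+\delta_0\}$. Put
$u_k=\sqrt{(F(R_k)-\ell)^+}$ and fix $\delta\in(0,1)$. On
$\{u_n^2\le\delta_0\}$, take $\tau=\inf\{k\ge n:u_k\le\delta h_k\}$. Before
$\tau$ we have $g_k\ge cu_k\ge c\delta h_k$, and $\Omega_m$ implies
$u_{m+1}\le u_m-ca_m$. Hence
\begin{equation}\label{uu}
\E_n\sum_{n'\le k<\tau}a_kh_k\le Ku_n .
\end{equation}
So $\tau<\infty$ almost surely. On $\{F(R_n)\downarrow\ell\}$, it follows that
$u_k\le h_k$ infinitely often. By monotonicity and \eqref{reg}, $u_n\le2h_n$ for
infinitely many powers $n$ of $2$.

Now consider the event $\{u_n\le2h_n,\ u_{2n}>\delta h_n\}$, on which $\tau>2n$.
By Lemma~\ref{l:rec}(a), the part of this event where $n'>3n/2$ has probability
at most $Kh_n^{-1}e^{-cna_n}$. On the remaining part, the sum in \eqref{uu} is at
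least $cna_nh_n$. Markov's inequality and \eqref{reg} bound the probability of
the whole event by $Kn^{-1/4}$. This is summable over the powers of $2$.

Thus, for all large powers $n$ of $2$, the bound $u_n\le2h_n$ implies
$u_{2n}\le\delta h_n\le2h_{2n}$. On $\{F(R_n)\downarrow\ell\}$, induction gives
$\limsup u_k/h_k\le2\delta$. As $\delta$ is arbitrary, the lemma follows. \qed

\medskip
For a sequence $z_n$, define its average by $\bar z_0=0$ and
$\bar z_{n+1}=(1-a_n)\bar z_n+a_nz_n$. Thus $\bar z_n=\sum_{k<n}\pi_{k,n}z_k$.
Under the hypotheses of Lemma~\ref{l:gap}, the weights with $k\le n/2$ have a
total that is smaller than any power of $1/n$. The other weights are nonnegative,
at most $Ka_n$, and have a sum tending to $1$. Regular variation also gives
$\sum_k\pi_{k,n}^2\sim a_n/2$. By \eqref{sa2},
\begin{equation}\label{avg}
X_n^i=\theta\bar P_n^i+\mu\bar G_n+\bar\xi_n^i+O(a_n).
\end{equation}
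Azuma's inequality shows that $\bar\xi_n^i\to0$ almost surely.

\para{Proof of Theorem~\ref{t:conv}(i).} The first assertion is contained in
Lemma~\ref{l:gap}. Assume (A4), and let $\ell=\lim F(G_n)$.

\emph{Step 1: $\nabla F(G_n)\to0$.} Otherwise, since $\liminf g_n=0$, there are
infinitely many renewals with $g_m\ge\delta$, for some $\delta>0$. By
Lemma~\ref{l:rec}(b) and the conditional Borel--Cantelli lemma, $\Omega_m$ occurs
at infinitely many of them. But $F(G_m)-\ell=o(a_m)$, so $\Omega_m$ would take
$F(G_{m+1})$ below $\ell$.

\emph{Step 2: $G_n$ converges.} Its limit points are critical, and so are finite
in number. Suppose there are at least two. Choose an affine function $f$ that
equals $0$ at one limit point $x_-$, equals $1$ at another $x_+$, and takes values
in $[\delta,1-\delta]$ at the rest, with $0<\delta<1/2$.

Consider a particle $i$ that renews $G$ infinitely often. Then $P^i$ is renewed
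infinitely often, and \eqref{avg} gives
\[
\limsup f(P_n^i)\le\limsup f(X_n^i)\le\theta\limsup f(P_n^i)+\mu .
\]
Thus $\limsup f(P_n^i)\le1$. Similarly, $\liminf f(P_n^i)\ge0$. Using
\eqref{avg} again,
\[
\mu f(\bar G_n)-o(1)\le f(X_n^i)\le\theta+\mu f(\bar G_n)+o(1).
\]
Hence $f(\bar G_n)\to0$ along the renewals near $x_-$, and $f(\bar G_n)\to1$
along the renewals near $x_+$. From a late renewal near $x_-$ until the next one
near $x_+$, however, $f(G_n)\le1-\delta+o(1)$. The average $f(\bar G_n)$ obeys
the same bound, a contradiction.

\emph{Step 3: the limit is a local minimizer.} Fix a critical point whose Hessian
has a negative eigenvalue. Take it to be the origin, and put $\ell=F(0)$. Choose
$\delta_1$ so that $|x|\le K|\nabla F(x)|$ for $|x|\le\delta_1$. Given $n_1$, let
$\tau$ be the first $k\ge n_1$ at which one of the conditions
\[
|G_k|\le\delta_1,\qquad 0\le F(G_k)-\ell\le a_k
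\]
fails. By Lemma~\ref{l:gap}, it suffices to show that $q=\PP(\tau=\infty)$ is
zero for every $n_1$. Suppose $q>0$. On $\{\tau=\infty\}$, Steps 1 and 2 give
$G_k\to0$.

We first find a time window in which $G$ is close to the origin. Multiply
\eqref{seg} by $g_m$, and sum over the renewals $m\in(n,\tau)$ with $g_m\ge h_n$.
The sum of $a_mg_m1_{\Omega_m}$ is at most $Ka_n$. Indeed, the cost can drop by
at most $a_n$ between times $n$ and $\tau-1$, and the last term is $O(a_n)$. By
Lemma~\ref{l:rec}(a), the event $\{g_n\ge h_n,\ n'>2n\}$ has probability smaller
than any power of $1/n$. Therefore
\[
\sum_{k=2n}^{4n}\hat g_k\le K/h_n,\qquad\text{where }\
\hat g_k=\E\big[g_k1_{\{k<\tau,\ g_k\ge h_n\}}\big].
\]
Choose a unit vector $e$ and $\kappa\in(0,1)$ so that the Hessian form at $0$ is
negative on the closure of $B(e,\kappa)$. Put $t_0=\kappa/20$ and
$k^+=k+\lfloor t_0/a_k\rfloor$. Averaging over $k\in[2n,3n]$, we find $k=k(n)$
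such that
\[
\hat g_k+\sum_{l=k}^{k^+-1}a_l\hat g_l\le K/(nh_n)=o(h_n).
\]
Write $h=h_k$. On $\{\tau=\infty\}$, outside an event of probability $o(1)$,
\begin{equation}\label{Gsmall}
|G_k|+\sum_{l=k}^{k^+-1}a_l|G_l|\le Kh .
\end{equation}

Next we locate the leader. Let $\beta_l=\E|Y_l^{j_l}-G_l|^2$. If $G$ is renewed
at time $l+1$, the vector $Y_{l+1}^{j_{l+1}}-G_{l+1}$ is $O(a_l)$. Otherwise it
is obtained from \eqref{sa2} with $A_l=G_l$. Hence
$\beta_{l+1}\le(1-a_l)\beta_l+Ka_l^2$ for large $l$, and so $\beta_l\le Ka_l$.
Put $j=j_k$. For a suitable constant $C_0$, the event
$H=\{\tau>k,\ |X_k^j-G_k|\le C_0h\}\in\F_k$ has probability at least $q/2$.

We follow particle $j$ through the window, whether or not it remains the leader.
Let $\omega_l$ and $\omega'_l$ be the sums of $a_m\zeta_m^j$ and of
$a_m\xi_m'^{\,j}$ over $k\le m<l$. Let $Z=\max|X_l^j|$, where maxima are over
$k\le l\le k^+$. Since $P_k^j=G_k$, we have $|P_l^j|\le|G_k|+Z$. By \eqref{M},
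\begin{equation}\label{window}
\max|X_l^j-\omega_l|\le2t_0Z+I,\qquad
I=|X_k^j-G_k|+2|G_k|+\sum_{l=k}^{k^+-1}a_l|G_l|+\max|\omega_l'|+Ka_k .
\end{equation}
On $\{\tau=\infty\}$, this shows that $Z\to0$ in probability. Consequently, the
predictable quadratic variation of $\omega'$ is $o(a_k)$ in probability there.
Lenglart's inequality gives $\max|\omega'_l|=o(h)$ in the same sense. With
\eqref{Gsmall}, we obtain a constant $C$ such that $I\le Ch$ on
$H\cap\{\tau=\infty\}$, outside an event of probability $o(1)$.

Fix $\rho\ge1$ so large that $1+C+\kappa(2\rho+C)/5\le\kappa\rho$. By Donsker's
theorem, the event
\[
H'=\{\max|\omega_l|\le2\rho h,\ |\omega_{k^+}-\rho he|\le h\}
\]
has $\PP_k(H')\ge p$ for some $p>0$ and all large $n$. Since
$\PP(k<\tau<\infty)\to0$, the event $H\cap H'\cap\{\tau=\infty,\ I\le Ch\}$ has
probability at least $pq/2-o(1)$. On this event, \eqref{window} gives
$Z\le2(2\rho+C)h$, and then $|X^j_{k^+}-\rho he|\le\kappa\rho h$. For large $n$,
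Taylor's formula yields $F(X^j_{k^+})<\ell$. This contradicts $\tau=\infty$.

The limit is therefore a nondegenerate local minimizer. The rate follows from
$F(G_n)-\ell=o(a_n)$. \qed

\para{Proof of Theorem~\ref{t:conv}(ii).} In this proof the constants do not
depend on $F$ or $\rho$. Put $\rho_n=\max_{i,\,k\le n}|X_k^i|$ and
$\tau=\inf\{n:\rho_n>\rho\}$. For $n<\tau$, we have $|\xi_n^i|\le K(1+\rho)$ and
$|v_{n+1}^i|\le K(1+\rho)a_n$. For each fixed $m$, the variable $\rho_m$ has a
nonrandom bound $C_m$ that does not depend on $F$.

Take $m$ with $a_m\le1$. Divide the later times into blocks
$[m_l,m_{l+1})$, $m_0=m$, on which $\sum a_k\in[1,2]$. If $\sum a_k<\infty$, allow
a final infinite block with a smaller sum. By Lemma~\ref{l:sh}, the stopped
sequence $\rho_{n\wedge\tau}$ increases on a block by at most five times the
stopped value of $M^*$. By Doob's inequality, the latter has mean at most
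$K(1+\rho)h_{m_l}$. Since $h_{m_{l+1}}\le\sum_{m_l\le k<m_{l+1}}a_kh_k$,
\[
\E\sup_{n\ge m}(\rho_{n\wedge\tau}-\rho_{m\wedge\tau})
\le K(1+\rho)\Big(h_m+\sum_{k\ge m}a_kh_k\Big).
\]
Choose $m$ so that the right side is at most $p(1+\rho)/2$, and then set
$\rho=2C_m+1$. If $\tau<\infty$, the supremum exceeds $\rho-C_m=(1+\rho)/2$.
Markov's inequality gives $\PP(\tau<\infty)\le p$. \qed

\medskip
We turn to a constant step, and write $a=b\e$ and $h=\sqrt a$. The speed of the
swarm will be that of a scalar swarm climbing a linear function. For independent
standard Brownian motions $W^1,\dots,W^N$, let
\begin{equation}\label{scal}
x^i(t)=\int_0^t(\theta p^i+\mu p^*-x^i)\,du+W^i(t),\qquad
p^i(t)=\max_{u\le t}x^i(u),\qquad p^*=\max_ip^i .
\end{equation}
This has the form of the limit equation of \cite{BDY} for a linear cost. Its
Euler scheme, with driving path $\omega$, is
\begin{equation}\label{euler}
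x^i_{k+1}=(1-a)x_k^i+a(\theta p_k^i+\mu p_k^*)+\omega^i_{k+1}-\omega^i_k,
\qquad x_0^i=0 .
\end{equation}
The drift is Lipschitz in the supremum norm. By Gronwall's inequality,
\eqref{scal} has a unique solution, and \eqref{euler} converges to it on $[0,T]$
whenever the interpolated driving path converges uniformly to $W$. In both
systems, $\sup|x^i|$ is at most $e^{2T}$ times the supremum of the driving path.
For $a\le1$, the scheme is monotone in the variables $x^i,p^i$ and commutes with
translations. These two properties pass to \eqref{scal}.

\begin{lem}\label{l:V}
There is a finite constant $V=V(N,\theta)$ such that
\[
V=\inf_{T>0}\frac{\E p^*(T)}T=\lim_{T\to\infty}\frac{\E p^*(T)}T
=\lim_{T\to\infty}\frac{\E\min_ix^i(T)}T .
\]
\end{lem}

\para{Proof.} Raising all the variables to $p^*(T)$ at time $T$ can only increase
their later values. Hence $\E p^*(T)$ is subadditive, which gives the first two
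equalities.

Define $m(t)$ by $\dot m=\mu(p^*-m)$ and $m(0)=0$. Since $p^*$ is nondecreasing,
we have $m\le p^*$, and $m$ is nondecreasing. For one particle, put $z=x^i-m$ and
$y=p^i-x^i\ge0$. Then
\begin{equation}\label{zy}
dz=(\theta y-\mu z)\,dt+dW^i,\qquad
dy=-[\theta y+\mu(p^*-x^i)]\,dt-dW^i+dp^i .
\end{equation}
The bracket is at least $y$, and $y\,dp^i=0$. Let $Q=\mu z^2+\theta y^2/2$ and
$0<\lambda<1$. By It\^o's formula, the drift of $e^{\lambda Q}$ is at most
\[
\lambda e^{\lambda Q}\Big[1-\theta(1-\theta/2)y^2
-\frac{1-\lambda}2(2\mu z-\theta y)^2\Big]
\le\lambda e^{\lambda Q}(1-cQ)\le C_\lambda ,
\]
where $C_\lambda$ does not depend on $N$. So $e^{\lambda Q(t)}+C_\lambda(T-t)$ is
a nonnegative supermartingale on $[0,T]$. Let
$z^*=\max_i\max_{t\le T}|x^i(t)-m(t)|$. The maximal inequality and a union bound
give $\PP(\mu z^{*2}\ge u)\le N(1+C_\lambda T)e^{-\lambda u}$. Hence
\begin{equation}\label{zstar}
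(\E z^*)^2\le\frac{1+\log(N(1+C_\lambda T))}{\lambda\mu}.
\end{equation}
Since $m$ is nondecreasing, $p^*\le m+z^*$ on $[0,T]$. Thus
$p^*(T)-\min_ix^i(T)\le2z^*$, whose mean is $o(T)$. \qed

\medskip
Theorem~\ref{t:speed} below shows that $V\ge1/\sqrt\pi$. The limit ODE is
\begin{equation}\label{ode}
\dot x(t)=-sV\,\frac{\nabla F(x(t))}{|\nabla F(x(t))|}.
\end{equation}

\begin{thm}\label{t:ode}
Assume {\rm(A1)}, {\rm(A2)}, and $\e_n\equiv\e$. Fix $T<\infty$, and define
$G^\e(t)=G_{n_0+\lfloor t(b\e)^{-3/2}\rfloor}$, with $n_0$ as specified below.
\begin{itemize}
\item[(i)] Suppose all particles start at $x_0$, and let $n_0=0$. If the solution
of \eqref{ode} from $x_0$ meets no critical point on $[0,T]$, then
$\sup_{t\le T}|G^\e(t)-x(t)|\to0$ in probability as $\e\to0$.
\item[(ii)] Suppose {\rm(A5)} holds and the starting points are arbitrary. Let
$n_0=\lceil\e^{-5/4}\rceil$, which is negligible on the scale $\e^{-3/2}$. Let
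$x^\e$ solve \eqref{ode} from $G_{n_0}$, and remain at $x^*$ once it arrives
there. Then $\sup_{t\le T}|G^\e(t)-x^\e(t)|\to0$ in probability as $\e\to0$.
\end{itemize}
\end{thm}

\para{Proof.} We show that the swarm cannot move faster than $sV$ in any
direction, and that it lowers the cost at rate at least $sV|\nabla F|$. Only
\eqref{ode} is compatible with both facts.

In case (i), put $2\delta=\min_{t\le T}|\nabla F(x(t))|$ and
$\tau=\inf\{n:|\nabla F(G_n)|<\delta\}$. In case (ii), fix a small $\delta>0$ and
put $\tau=\inf\{n:F(G_n)\le F(x^*)+\delta\}$. In either case, the slopes of the
records are bounded below before $\tau$. Let $n_T=n_0+\lceil T/(ah)\rceil$, and
let $d_n$ be the diameter of the set of all $X_n^i$ and $P_n^i$.

\emph{Step 1: the swarm is narrow.} We claim that
\begin{equation}\label{narrow}
\PP\big(d_n\le h^{3/4}\text{ for all }n_0\le n\le\tau\wedge n_T\big)\to1 .
\end{equation}
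Put $\Lambda=\log(1/a)$, $l=\lceil1/a\rceil$, and $J=\lceil\Lambda^2/a\rceil$.
Divide time into rounds of $2l+J$ iterations. By Azuma's inequality, with
probability tending to one, $M^*\le h\Lambda^2$ on every round that starts by
time $n_T$. Lemma~\ref{l:sh} then shows that the true swarm is within
$Kh\Lambda^4$ of the shadow swarm started at the beginning of the round.

With probability tending to one, every $P^i$ is also renewed during the last $J$
iterations of each such round that ends before $\tau$. In case (i), we assert
this only for rounds throughout which $d_k^2\le h$. In case (ii), the assertion
follows from Lemma~\ref{l:rec}(a) and a union bound. In case (i), let $P$ be the
value of $P^i$ at the start of these $J$ iterations, so that
$|\nabla F(P)|\ge\delta/2$. Take $\rho=\delta/(2L)$ and $S=\{P-\rho e(P)\}$.
While $P^i=P$ and $d_k^2\le h$, the inequality $F(G_k)\le F(P)$ gives
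$e(P)\cdot(G_k-P)\le Kh$. Hence
\[
\dist(A_k^i,S)=|\rho e(P)+\mu(G_k-P)|\le\rho+Kh .
\]
Lemma~\ref{l:wait} and \eqref{ball} therefore apply. In both cases, the failure
probability for one round is at most $Kh^{-1}e^{-c\Lambda^2}$.

We next show that such a round contracts the shadow swarm. Project it on any
direction, and normalize its initial range to be $[0,1]$. Count time from the
start of the round. After a reflection if necessary, $\hat G\ge1/2$ for at least
half of the first $l$ iterations. Since
$\hat X_{k+1}\ge(1-a)\hat X_k+a\mu\hat G_k$, all the $\hat X^i$ are at least
$c_0=\mu e^{-3}/4$ throughout $[l,2l]$.

If $G$ is renewed in $(l,2l]$, then $\hat G_{2l}\ge c_0$. Otherwise $\hat G$ is
constant on $[l,2l]$. If this constant is below $1/2$, the reflected argument
puts $\hat G$ and all the $\hat X^i$ below $1-c_0$ at time $2l$. So, after another
reflection if necessary, $\hat G$ and all the $\hat X^i$ are at least $c_0$ at
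time $2l$.

At any later time, let $q$ be the number of particles whose personal best has
been renewed since time $2l$. The following bounds are preserved by each
averaging step and by each renewal:
\[
\hat G\ge\mu^qc_0,\qquad
\hat X^i,\hat P^i\ge\mu^qc_0\ \text{ for those $q$ particles},\qquad
\hat X^i\ge\mu^{q+1}c_0\ \text{ for the others}.
\]
At the end of the round $q=N$. The width in every direction has therefore shrunk
by the factor $1-\mu^Nc_0$.

Thus a round with initial diameter $d$ ends with diameter at most
$(1-\mu^Nc_0)d+Kh\Lambda^4$. During any round, the diameter is at most
$d+Kh\Lambda^4$. In case (i), $d_0=0$, and induction gives $d_n\le Kh\Lambda^4$,
which also maintains the condition $d_n^2\le h$. In case (ii), the same bound
holds from time $n_0$ on, since at least $c\e^{-1/4}/\Lambda^2$ rounds have
passed. This proves \eqref{narrow}.

\emph{Step 2: comparison on a block.} Fix $T_0$, and now let
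$l=\lfloor T_0/a\rfloor$. Consider a block $[m,m+l]$ with $m<\tau$ and
$d_m\le h^{3/4}$. Let $\rho$ be the diameter of the set of all $X_k^i,P_k^i$ in
the block. By Lemma~\ref{l:sh}, $\rho\le d_m+KM^*_{m,m+l}$. Since
$\E_m(M^*_{m,m+l})^4\le Kh^4$, we obtain
\begin{equation}\label{rho}
\E_m\rho^4\le Kh^3 .
\end{equation}
For an $\F_m$-measurable unit vector $e$, drive \eqref{euler} with
$\omega_k^i=e\cdot M^i_{m,m+k}/(sh)$. The velocity terms in $\omega$ are $O(h)$.
The terms containing $\xi'$ vanish in mean square, because $|\xi'|\le\rho$. By
Donsker's theorem, $\omega$ converges conditionally in law to $W$, and its
supremum has bounded fourth moment. This holds uniformly in $e$ and in the past.
Consequently, $p_l^*$ and $\min_ix_l^i$ have bounded conditional second moments,
and uniformly
\begin{equation}\label{means}
\E_mp_l^*\to\E p^*(T_0),\qquad \E_m\min_ix_l^i\to\E\min_ix^i(T_0).
\end{equation}

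Let $H_n(e)$ be the largest of the numbers $e\cdot X_n^i$ and $e\cdot P_n^i$.
During the block, a personal best is either its value at time $m$ or a position
its particle has visited since. Induction in \eqref{M} therefore gives
$e\cdot X^i_{m+k}\le H_m(e)+shx_k^i$. Hence
\begin{equation}\label{upper}
H_{m+l}(e)\le H_m(e)+sh\,p_l^* .
\end{equation}

For the opposite estimate, take $e=-e(G_m)$ and $g=|\nabla F(G_m)|$. Any two
points $x,x'$ of the block satisfy
\begin{equation}\label{lin}
|F(x)-F(x')+g\,e\cdot(x-x')|\le L\rho^2 .
\end{equation}
Thus $e\cdot P_k^i$ is at least the running maximum of $e\cdot X^i$ in the block,
less $L\rho^2/g$. The same holds for $e\cdot G_k$, with the maximum taken over all
particles. A second induction gives
\[
e\cdot X^i_{m+k}\ge\min_je\cdot X_m^j+shx_k^i-akL\rho^2/g .
\]
Put $\Phi_n=\max_iF(X_n^i)$. Using \eqref{lin} once more,
\begin{equation}\label{lower}
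\Phi_{m+l}\le\Phi_m-sh|\nabla F(G_m)|\min_ix_l^i+(T_0+1)L\rho^2 .
\end{equation}

\emph{Step 3: the limit.} Given $\alpha>0$, use Lemma~\ref{l:V} to choose $T_0$ so
that both limits in \eqref{means} are within $\alpha T_0$ of $VT_0$. Divide the
times from $n_0$ to $n_T$ into $O(1/h)$ blocks. Each has length
$lah\sim T_0h$ on the scale of $G^\e$.

Sum \eqref{upper} and \eqref{lower} over the blocks that satisfy the hypotheses
of Step 2. After centering by conditional means, the terms containing $p_l^*$ and
$\min_ix_l^i$ form martingales of variance $O(h)$. These vanish uniformly by
Doob's inequality. By \eqref{rho}, the sum of the $\rho^2$ has mean $O(h^{1/2})$.
In particular, the largest block diameter tends to zero in probability. By
\eqref{narrow}, with probability tending to one, no block starting before
$\tau\wedge n_T$ has been omitted.

Apply \eqref{upper} to a sufficiently fine finite set of directions. Put
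$\tau^\e=T\wedge((\tau-n_0)^+ah)$. With probability tending to one, for all
$0\le t\le t'\le\tau^\e$,
\begin{align*}
|G^\e(t')-G^\e(t)|&\le s(V+2\alpha)(t'-t)+\alpha,\\
F(G^\e(t'))-F(G^\e(t))&\le-s(V-\alpha)\int_t^{t'}|\nabla F(G^\e(u))|\,du+\alpha .
\end{align*}
Since $\alpha$ is arbitrary, the pairs $(G^\e(\cdot\wedge\tau^\e),\tau^\e)$ are
tight. In any weak limit $(y,\bar\tau)$, the path $y$ is $sV$-Lipschitz. For
almost every $t<\bar\tau$, it satisfies $\nabla F(y)\ne0$ and
\[
\nabla F(y)\cdot\dot y\le-sV|\nabla F(y)| .
\]
Equality must hold in the Cauchy--Schwarz inequality, so $y$ solves \eqref{ode}
on $[0,\bar\tau]$. Away from critical points, the vector field is locally
Lipschitz, and the solution depends continuously on its initial value.

In case (i), $y=x$ on $[0,\bar\tau]$. Since $|\nabla F(x(t))|\ge2\delta$, the
probability of stopping by time $T$ tends to zero. In case (ii), we have proved
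the assertion up to time $\tau^\e$. If $\tau^\e<T$, then from that time on both
$G^\e$ and $x^\e$ lie in $\{F\le F(x^*)+2\delta\}$, outside an event of vanishing
probability. The diameter of this set tends to zero with $\delta$. \qed

\section{Rate of Convergence}\label{s:rate}

Two rates are of interest: how fast the swarm travels toward a minimizer, and how
fast it contracts after arriving. By Theorem~\ref{t:ode}, it travels
$sV(b\e)^{3/2}$ per iteration. The swarm size enters only through $V$.

\begin{thm}\label{t:speed}
For $\theta\in[0,1)$, we have $V(N,\theta)\ge V(1,\theta)=1/\sqrt\pi$. Moreover,
\[
V(N,\theta)\sim\sqrt{(1-\theta)\log N}\qquad\text{as }N\to\infty .
\]
\end{thm}

\para{Proof.} For $N=1$, equation \eqref{zy} reads $dy=-y\,dt-dW+dp$. This is a
reflected Ornstein--Uhlenbeck process, whose limit law is that of the absolute
value of a normal variable with mean $0$ and variance $1/2$. Since
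$\E x(T)=\int_0^T\E y\,dt$, we get $V=1/\sqrt\pi$. For general $N$, monotonicity
and $p^*\ge p^1$ show that $x^1$ dominates a lone particle driven by $W^1$.

Use the notation of the proof of Lemma~\ref{l:V}. Since $p^*-m\le z^*$, we have
$p^*(T)\le(1+\mu T)z^*$. Thus $V\le(\mu+1/T)\E z^*$, and \eqref{zstar} gives
\[
\limsup_{N\to\infty}\frac V{\sqrt{\log N}}\le\frac{\mu+1/T}{\sqrt{\lambda\mu}} .
\]
Let $T\to\infty$ and $\lambda\to1$ to obtain the upper bound $\sqrt\mu$.

By \eqref{zy}, $x^i-m\ge O^i$, where $O^i(t)=\int_0^te^{-\mu(t-u)}dW^i(u)$. These
processes are independent, with limiting variance $1/(2\mu)$. Also,
$\dot m\ge\mu\max_iO^i$ and $p^*\ge m$. Hence $V$ is at least $\sqrt{\mu/2}$ times
the expected maximum of $N$ independent standard normal variables. That
expectation is asymptotic to $\sqrt{2\log N}$. \qed

\medskip
For the second rate, let $X_n-x^*\in\rr^{ND}$ collect the errors of all the
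particles. Define $z^n(t)=(X_{n+\lfloor t/a_n\rfloor}-x^*)/h_n$.

\begin{thm}\label{t:clt}
Assume {\rm(A1)--(A5)} and $\sum\e_n^{3/2}=\infty$. Then
$\max_i|P_n^i-x^*|=o(\sqrt{\e_n})$ almost surely. On bounded intervals, $z^n$
converges weakly to the stationary solution of $dz=-z\,dt+s\,dW$, where $W$ is a
standard Brownian motion in $\rr^{ND}$. In particular,
\[
\frac{X_n-x^*}{\sqrt{\e_n}}\ \Longrightarrow\
\mathcal N\Big(0,\frac{bs^2}2I\Big).
\]
\end{thm}

\para{Proof.} Lemma~\ref{l:gap}, applied to each $P^i$, gives
$F(P_n^i)-F(x^*)=o(a_n)$. The minimizer is unique and nondegenerate, so the first
assertion follows. Hence $A_n^i-x^*=o(h_n)$ almost surely. By \eqref{reg} and
\eqref{avg},
\[
X_n^i-x^*=\bar\zeta_n^i+\overline{\xi'}{}_n^{\,i}+o(h_n)\quad\text{almost surely}.
\]
In particular, $X_n^i\to x^*$. Bounded convergence gives $\E|\xi'_n|^2\to0$. By
orthogonality of martingale differences, the second term is $o(h_n)$ in mean
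square.

The first term is a weighted sum of bounded i.i.d.\ vectors. Its weights are
$O(a_n)$, and their squares have a sum asymptotic to $a_n/2$. Lindeberg's theorem
gives $z^n(0)\Rightarrow\mathcal N(0,s^2I/2)$.

Finally, $a_k/a_n\to1$ uniformly for $n\le k\le n+T/a_n$. By \eqref{M} and Doob's
inequality,
\[
z^n(t)=z^n(0)-\int_0^tz^n(u)\,du
+h_n^{-1}\sum_{k=n}^{n+\lfloor t/a_n\rfloor-1}a_k\zeta_k+o(1)
\]
in probability, uniformly for $t\le T$. The sum is independent of $z^n(0)$, and
after the scaling it converges weakly to $sW$. The continuous mapping theorem
completes the proof. \qed

\begin{rem}{\rm
Let $\e_n=\e(n+1)^{-\gamma}$. By Theorem~\ref{t:conv}, convergence is guaranteed
exactly when $\gamma\le2/3$. Under (A4) and (A5), the errors of the particles then
have exact order $n^{-\gamma/2}$ in distribution. The best such order is
$n^{-1/3}$, and it is attained at $\gamma=2/3$. The best positions converge
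strictly faster. Unlike the usual covariance in stochastic approximation
\cite{KY}, the one in Theorem~\ref{t:clt} does not involve the Hessian of the
cost.}
\end{rem}

\section{Examples}\label{s:ex}

We evaluate the theorems for the two test functions used in \cite{YY}; no
simulation is involved. Take $w=0.729$, $c_1=c_2=1.5$, and bounded noise with
$\sigma=1$. Then $b\approx5.535$, $\theta=1/2$, and $s^2=7/6$.

\begin{exm}{\rm
The sphere function $F(x)=|x|^2$ satisfies (A1), (A4), and (A5). With a small
constant step and a common starting point $x_0$, the limiting path is the segment
from $x_0$ to the origin. It is traversed in about
$|x_0|/(14.07\,V\e^{3/2})$ iterations, in every fixed dimension. Here
$V=1/\sqrt\pi$ for one particle, and $V\sim\sqrt{(\log N)/2}$ for a large swarm.
With $\e_n=\e(n+1)^{-2/3}$, the vector $n^{1/3}X_n$ is asymptotically normal, with
covariance approximately $3.23\,\e I$.}
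\end{exm}

\begin{exm}{\rm
The Rastrigin function $F(x)=10D+\sum_d(x_d^2-10\cos2\pi x_d)$ satisfies (A1) and
(A4). Indeed, at a degenerate critical point some coordinate $t$ would satisfy
$t=-10\pi\sin2\pi t$ and $\cos2\pi t=-1/(20\pi^2)$. These equations force
$|t|=31.415\ldots$, where $\cos2\pi t<-0.8$, a contradiction. For
$\e_n=\e(n+1)^{-\gamma}$ with $0<\gamma\le2/3$, the global best therefore
converges almost surely to a local minimizer, from any starting points. For
$2/3<\gamma\le1$, Theorem~\ref{t:conv}(ii) confines the swarm, with high
probability, to a ball that does not depend on the cost. It then misses every
local minimizer of a sufficiently distant translate of $F$.}
\end{exm}

\section{Further Remarks}\label{s:rem}

For the algorithm \eqref{alg}, the memory turns isotropic noise into steepest
descent, and $\sum\e_n^{3/2}$ measures the distance the swarm can travel. This
sum takes the place of the Robbins--Monro sum $\sum\e_n$. Cooperation increases
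the speed, but only by a factor of order $\sqrt{\log N}$.

The scope of the results should be kept in mind. The additive noise is essential
to the proofs, and we make no claim about \eqref{pso} with $\e=1$ and no such
noise. Gaussian perturbations are excluded by (A2). We have not treated the
second-order scaling of \cite{YY} with a fixed $\kappa_2>0$. For multimodal costs,
Theorem~\ref{t:conv} concerns the global best and asserts local optimality only.

Two questions seem natural. The first is the motion of a widely spread swarm on a
multimodal cost. Some personal bests may then remain in other basins, and we
expect gradient arcs with speeds $sV(k,\theta)$, $k\le N$, separated by jumps.
The second is the exact order of $|G_n-G_\infty|$, which should depend on the
dimension.

\begin{thebibliography}{99}
\bibitem{KE} J. Kennedy and R. Eberhart, ``Particle swarm optimization,'' in
\emph{Proc. IEEE Int. Conf. Neural Networks}, 1995, pp. 1942--1948.
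\bibitem{SE} Y. Shi and R. Eberhart, ``A modified particle swarm optimizer,'' in
\emph{Proc. IEEE Int. Conf. Evolutionary Computation}, 1998, pp. 69--73.
\bibitem{CK} M. Clerc and J. Kennedy, ``The particle swarm: explosion, stability,
and convergence in a multidimensional complex space,'' \emph{IEEE Trans. Evol.
Comput.}, vol. 6, pp. 58--73, 2002.
\bibitem{Poli} R. Poli, ``Mean and variance of the sampling distribution of
particle swarm optimizers during stagnation,'' \emph{IEEE Trans. Evol. Comput.},
vol. 13, pp. 712--721, 2009.
\bibitem{CE} C. W. Cleghorn and A. P. Engelbrecht, ``Particle swarm stability: a
theoretical extension using the non-stagnate distribution assumption,''
\emph{Swarm Intell.}, vol. 12, 2018.
\bibitem{BMW} V. Bruned, A. Mas, and S. Wlodarczyk, ``Weak convergence of particle
swarm optimization,'' arXiv:1811.04924.
\bibitem{HQR} H. Huang, J. Qiu, and K. Riedl, ``On the global convergence of
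particle swarm optimization methods,'' arXiv:2201.12460.
\bibitem{BHK} G. Borghi, H. Huang, and D. Kim, ``Long-time stability and
convergence of particle swarm optimization,'' arXiv:2607.24696.
\bibitem{HKT} F. Hoffmann, D. Kim, and R. Teegavarapu, ``From consensus-based
optimization to particle swarm optimization: convergence guarantees under
drift-diffusion coupling,'' arXiv:2609.17002.
\bibitem{LW} P. K. Lehre and C. Witt, ``Finite first hitting time versus
stochastic convergence in particle swarm optimisation,'' arXiv:1105.5540.
\bibitem{SW} M. Schmitt and R. Wanka, ``Particle swarm optimization almost surely
finds local optima,'' \emph{Theoret. Comput. Sci.}, vol. 561, pp. 57--72, 2015.
\bibitem{CL} X. Chen and Y. Li, ``A modified PSO structure resulting in high
exploration ability with convergence guaranteed,'' \emph{IEEE Trans. Syst., Man,
Cybern. B}, vol. 37, pp. 1271--1289, 2007.
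\bibitem{TCLW} X. T. Tong, K. P. Choi, T. L. Lai, and W. K. Wong, ``Stability
bounds and almost sure convergence of improved particle swarm optimization
methods,'' \emph{Res. Math. Sci.}, vol. 8, 2021.
\bibitem{YY} Q. Yuan and G. Yin, ``Analyzing convergence and rates of convergence
of particle swarm optimization algorithms using stochastic approximation
methods,'' arXiv:1308.5369.
\bibitem{BDY} P. Bianchi, R.-A. Dragomir, and Y. Yesbay, ``A continuous-time limit
for particle swarm optimization,'' arXiv:2610.07373.
\bibitem{POO} C. S. Peskin, G. M. Odell, and G. F. Oster, ``Cellular motions and
thermal fluctuations: the Brownian ratchet,'' \emph{Biophys. J.}, vol. 65,
pp. 316--324, 1993.
\bibitem{Beyer} H.-G. Beyer, \emph{The Theory of Evolution Strategies}. Springer,
2001.
\bibitem{WSPT} S. Whitelam, V. Selin, S.-W. Park, and I. Tamblyn, ``Correspondence
between neuroevolution and gradient descent,'' \emph{Nat. Commun.}, vol. 12, 2021.
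\bibitem{BT} D. P. Bertsekas and J. N. Tsitsiklis, \emph{Parallel and Distributed
Computation: Numerical Methods}. Prentice Hall, 1989.
\bibitem{AGS} L. Ambrosio, N. Gigli, and G. Savar\'e, \emph{Gradient Flows in
Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, 2005.
\bibitem{Pem} R. Pemantle, ``Nonconvergence to unstable points in urn models and
stochastic approximations,'' \emph{Ann. Probab.}, vol. 18, pp. 698--712, 1990.
\bibitem{KY} H. J. Kushner and G. Yin, \emph{Stochastic Approximation and
Recursive Algorithms and Applications}, 2nd ed. Springer, 2003.
\end{thebibliography}
\end{document}
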